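# Gaps and a two-term Weyl law for the singular values of twisted continued fraction operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the singular values, on the Bergman space of the disc $D(1,3/2)$, of continued fraction transfer operators with $d$ digits twisted by $N\times N$ unitary matrices. For $d=2$ and every weight $e^G$, with $G$ holomorphic and continuous up to the boundary, there are infinitely many gaps common to all twists. This disproves Naud's expectation that the spectrum of the free limit operator is always an interval. For $d=2$ and the weight $(j+z)^{-2}$, the singular values form clusters of size $N$ around an explicit geometric progression, the $k$-th of relative width $O(k^{-1/2})$. For the same weight, $d\ge3$ and uniform random permutations, the clusters leak. Letting $N\to\infty$ and then $k\to\infty$, we prove a Weyl law whose second term has order $N/\sqrt k$ and whose profile is given by a Weierstrass function.

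## 1. Setting and introduction

Singular values are the most accessible spectral data of a transfer operator lifted to a large random cover. For analytic operators twisted by random permutations, Naud [11] showed that they have a limit distribution, carried by the spectrum of an operator over the free group. We describe this distribution near $0$ for the main example of [11], continued fractions with finitely many digits.

Let $\Omega_0=D(1,3/2)$ and $\gamma_j(z)=1/(j+z)$, and write $H^2(\Omega)$ for the Bergman space of a domain $\Omega$. Fix $d\ge2$ and integers $1\le j_1<\dots<j_d$. On $H^2(\Omega_0)$ we consider
$$A_if=(j_i+z)^{-2}\,f\circ\gamma_{j_i},\qquad A_i^Gf=(e^Gf)\circ\gamma_{j_i},$$
where $G$ is holomorphic on $\Omega_0$ and continuous on $\overline{\Omega_0}$. The first choice, the *Gauss weight*, is the case $\sigma=1$ of the example in [11, §1]. The second is the general weight of [11].

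For unitary $N\times N$ matrices $U_i$, put $\mathcal L_N=\sum_iA_i\otimes U_i$. Its singular values are $\mu_0\ge\mu_1\ge\dots$, and $\mathcal N(r)=\#\{n:\mu_n\ge1/r\}$. Let $\lambda_1,\dots,\lambda_d$ be the generators of the free group in the regular representation. Let $\tau$ be the tensor product of the usual operator trace with the canonical trace of the group. Set
$$\mathcal M_\infty=\Big|\sum_iA_i\otimes\lambda_i\Big|^2,\qquad \mathcal N_\infty(r)=\tau\big(\mathbf 1_{[r^{-2},\infty)}(\mathcal M_\infty)\big).$$
We define $\mathcal L_N^G$ and $\mathcal M_\infty^G$ in the same way.

For independent uniform permutations, [11] gives $\mathcal N(r)\le CrN$, a lower bound $\mathcal N(r_0)\ge cN$ for some $r_0$ asymptotically almost surely (a.a.s.), and a smoothed convergence of $\mathbb E\mathcal N/N$ to $\mathcal N_\infty$. The estimates of Bandtlow–Jenkinson [4] improve the upper bound to $CN\log r$ for large $r$. It is expected in [11] that the spectrum of the limit operator is a full interval whenever $d\ge2$. The example treated in [11, §6] has two digits and $G=0$. The expectation fails there, for every pair of digits.

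Define $0<\ell_1<\ell_2$ by
$$\tfrac32\cosh\ell_1+\tfrac65\cosh\ell_2=j_1+\tfrac95,\qquad \tfrac32\sinh\ell_1=\tfrac65\sinh\ell_2,\tag{1}$$
and put $\ell=\ell_1+\ell_2$.

**Theorem 1.1.** *Let $d=2$ and let $G$ be as above. There is an open set $\mathcal O\subset\mathbb R$ with*
$$\liminf_{R\to\infty}\frac{|\mathcal O\cap[0,R]|}{R}\ge\frac{\ell_1}{\ell}$$
*such that for $u\in\mathcal O$, the number $e^{-u}$ is not a singular value of $\mathcal L_N^G$ for any $N$ and any unitary $U_1,U_2$, and $e^{-2u}\notin\mathrm{Sp}(\mathcal M_\infty^G)$. The spectrum of $\mathcal M^G_\infty$ has infinitely many connected components.*

For the Gauss weight, the gaps fill almost all of the logarithmic scale.

**Theorem 1.2.** *Let $d=2$ and take the Gauss weight. There is $C>0$ such that for all $N$, all unitary $U_1,U_2$ and all $k\ge1$,*
$$|\log\mu_n(\mathcal L_N)+k\ell|\le C/\sqrt k\qquad\text{for }(k-1)N\le n<kN.$$

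In particular, for fixed $u\in(0,\ell)$ and large $k$, we have exactly $\mathcal N(e^{k\ell+u})=kN$. Our main result says that a third digit destroys this rigidity, and measures by how much. Let $\wp$ be the Weierstrass function of the lattice $\ell\mathbb Z+\mathrm i\pi\mathbb Z$. For $0<u<\ell$ put
$$\Psi(u)=\operatorname{sgn}(u-\ell/2)\sqrt{\big(\wp(u)-\wp(\ell_1)\big)_+}.$$
This function is continuous, vanishes on $[\ell_1,\ell_2]$ and is strictly increasing elsewhere.

**Theorem 1.3.** *Let $d\ge3$ and take the Gauss weight. There is a sequence $(c_k)$, bounded above and below by positive constants, such that as $k\to\infty$,*
$$\mathcal N_\infty(e^{k\ell+u})=k+\frac{c_k}{\sqrt k}\,\Psi(u)+o\Big(\frac1{\sqrt k}\Big),$$
*locally uniformly in $u\in(0,\ell)$.*

**Corollary 1.4.** *In the setting of Theorem 1.3, let the $U_i$ be independent uniform permutation matrices. Let $0<u<u'<\ell$ with $[u,u']\not\subset[\ell_1,\ell_2]$. There are $c,C>0$ such that for each fixed large $k$, a.a.s. as $N\to\infty$,*
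$$\frac{cN}{\sqrt k}\le\#\{n: e^{-k\ell-u'}\le\mu_n(\mathcal L_N)\le e^{-k\ell-u}\}\le\frac{CN}{\sqrt k}.$$

To deduce the corollary, note that $N^{-1}\mathrm{Tr}((\mathcal L_N^*\mathcal L_N)^n)$ is a fixed linear combination of proportions of fixed points of words in the $U_i$. A nontrivial word has $O(1)$ fixed points on average [12]. So for each $n\ge1$ this moment converges in probability to $\tau(\mathcal M_\infty^n)$. The norms are uniformly bounded, hence $\mathcal N(r)/N\to\mathcal N_\infty(r)$ in probability at continuity points. Now apply Theorem 1.3 to a slightly smaller and a slightly larger interval.

The closest earlier result is due to Alkauskas [2]. He proved that the *eigenvalues* of the untwisted operator of the full Gauss map follow those of its first branch, with a relative correction of order $k^{-1/2}$. Factoring out the first branch in a Möbius coordinate is the starting point of [2], and the Laplace transform model is classical [10]. The recursion on the tree that we use is also classical [1, 3]; see [8] for matrix coefficients. For a fixed semicircular pencil, the density at zero has been studied by Kargin [7]. Here we need upper bounds, lower bounds and stability uniformly in the size of the coefficients.

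**Organization of the paper.** In §2 we put the operators in a normal form. Theorems 1.1 and 1.2 are proved in §3 by Gaussian elimination. In §4 we prove the uniform estimates on the tree and find the tail of a boundary Green function. In §5 we show that this tail gives the second term in Theorem 1.3.

**Related questions.** For $d\ge3$ we prove that the plateau $[\ell_1,\ell_2]$ carries mass $o(k^{-1/2})$, but not that it contains a true gap. We do not prove that $c_k$ converges, and we do not treat other weights when $d\ge3$.

## 2. A normal form and boundary estimates

Throughout, $p=e^{-\ell_1}$, $q=e^{-\ell_2}$ and $\theta=pq$. Constants may depend on the digits and on $G$. Inner products are linear in the second variable.

### 2.1. Passing through a half-plane

The domain $\Omega_1=\gamma_{j_1}^{-1}(\Omega_0)$ is the exterior of the disc with centre $-j_1-4/5$ and radius $6/5$. Set
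$$\varrho=\tfrac32\sinh\ell_1,\qquad z_0=1-\tfrac32\cosh\ell_1,\qquad x=\frac{z-z_0-\varrho}{z-z_0+\varrho}.$$
By (1), the domains $\Omega_0$, $\mathbb H=\{\operatorname{Re}z>z_0\}$ and $\Omega_1$ become the discs $|x|<p$, $|x|<1$ and $|x|<1/q$. The point $z=\infty$ becomes $x=1$.

We use two models of $\ell^2(\{1,2,\dots\})$. The *Bergman model* is $H^2(\mathbb H)$ with orthonormal basis $e_a=(\pi a)^{-1/2}\partial_z(x^a)$. The *Hardy model* is the Hardy space of $\mathbb H$, normed so that $e_a=(1-x)x^{a-1}$ is an orthonormal basis. Let $P_m$ be the projection onto $\mathbb C^m=\mathrm{span}(e_1,\dots,e_m)$.

In both models the Laplace transform turns $T=-\partial_z$ into multiplication by the variable on $(0,\infty)$. Translation by $j_i-j_1$ is therefore
$$K_i=e^{-(j_i-j_1)T},\qquad K_1=1,\qquad 0<K_d\le\dots\le K_2<1,$$
where the strict inequalities hold on nonzero vectors. Since $\partial_zx=(1-x)^2/(2\varrho)$, the matrix of $T$ is tridiagonal. Its quadratic form is, in the two models respectively,
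$$\mathcal E(f)=\frac1{2\varrho}\sum_{a\ge0}|\sqrt{a+1}f_{a+1}-\sqrt af_a|^2,\qquad \mathcal E(f)=\frac1{2\varrho}\sum_{a\ge1}a|f_{a+1}-f_a|^2.$$
The entries are $O(a)$, so finite sequences form a core by Carleman's criterion.

Translation by $2\varrho s$, $s>0$, sends $x$ to a function with value $s/(1+s)$ at $0$ and derivative $(1+s-sx)^{-2}$. Its Taylor coefficients are nonnegative. Hence in the Bergman model the matrices $K_i$ have nonnegative entries.

**Proposition 2.1.** *In suitable orthonormal bases of the source and target, independent of $i$, we have $A_i=\mathrm{diag}(p^a)\,K_i\,\mathrm{diag}(q^a)$, with $K_i$ in the Bergman model.*

*Proof.* The map $f\mapsto(j_1+z)^{-2}f\circ\gamma_{j_1}$ is unitary from $H^2(\Omega_0)$ onto $H^2(\Omega_1)$. To obtain $A_i$, follow it by restriction to $\mathbb H$, translation by $j_i-j_1$, and restriction to $\Omega_0$. The families $q^ae_a$ and $p^{-a}e_a$ are orthonormal bases of $H^2(\Omega_1)$ and $H^2(\Omega_0)$. $\square$

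### 2.2. Estimates on the translations

Write $\|f\|_K^2=\langle f,K_2f\rangle$.

**Lemma 2.2.** *In both models, for $1\le a\le b$,*
$$|f_a-f_b|^2\le C\frac{b-a}a\mathcal E(f),\qquad |f_a|^2\le\frac C{\sqrt a}\Big(\sum_{n\ge a}|f_n|^2+\mathcal E(f)\Big),\tag{2}$$
$$\|e_a\|_K^2\le\frac C{\sqrt a},\qquad\|e_a-e_b\|_K^2\le C\frac{b-a}a.\tag{3}$$

*Proof.* In the Hardy model the first inequality is Cauchy–Schwarz. In the Bergman model, Cauchy–Schwarz gives $|\sqrt bf_b-\sqrt af_a|^2\le C(b-a)\mathcal E(f)$ and $|f_a|^2\le C\mathcal E(f)$. These imply it, because $1-\sqrt{a/b}\le\sqrt{(b-a)/b}$. Averaging over $a\le b<a+\sqrt a$ gives the second inequality. Since $(1+T)K_2$ is bounded, (3) follows by applying (2) to $K_2^{1/2}f$ and using duality. $\square$

For large $m$, put $w=\lceil m^{1/3}\rceil$ and
$$\chi=\frac1w\sum_{m-w<a\le m}e_a,\qquad\text{so that}\quad\|\chi\|^2=\frac1w,\quad\|\chi\|_K^2\le\frac C{\sqrt m}.\tag{4}$$

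**Lemma 2.3.** *Let $d\ge3$. In the Bergman model, let $\bar K$ be the compression of $(K_2+K_3)/2$ to $\mathbb C^m$, and let $\Pi=\mathbf 1_{[3/4,1]}(\bar K)$. Then $\langle\chi,\Pi\chi\rangle\ge c/\sqrt m$ for large $m$.*

*Proof.* For $a_0\in[m/2,m]$ consider the tent
$$\phi_a=(R\sqrt m)^{-1/2}\Big(1-\frac{|a-a_0|}{R\sqrt m}\Big)_+.$$
For fixed $R$ and large $m$ we have $\|\phi\|\asymp1$ and $\mathcal E(\phi)\le CR^{-2}$, with constants independent of $R$. The vector $f=(1-K_2^{1/2})\phi$ satisfies $\|f\|^2+\mathcal E(f)\le C\mathcal E(\phi)$. By (2), $|f_{a_0}|\le CR^{-1}m^{-1/4}$, whereas $\phi_{a_0}=R^{-1/2}m^{-1/4}$.

Fix $R$ large. Then $(K_2^{1/2}\phi)_{a_0}\ge cm^{-1/4}$, so $(K_2)_{a_0a_0}\ge cm^{-1/2}$. By (3), after decreasing $c$, we get $(K_2)_{ab}\ge cm^{-1/2}$ for $a,b\in[m/2,m]$ with $|a-b|\le c\sqrt m$.

Cut $I=[m-4R\sqrt m,m]$ into boundedly many blocks of length about $c\sqrt m/3$, and sum over paths through equal or adjacent blocks. As all entries are nonnegative, there is a fixed $n_0$ with $(\bar K^{n_0})_{ab}\ge c'm^{-1/2}$ on $I\times I$.

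Now let $\phi$ be a tent supported in $I$, normalized to have norm one. Then $\bar K^{n_0}\chi\ge c''m^{-1/4}\phi$ entrywise. Also $\langle\phi,\bar K\phi\rangle\ge1-C\mathcal E(\phi)\ge7/8$ if $R$ was chosen large. By Jensen's inequality, for every $n$,
$$\frac{(c'')^2}{\sqrt m}\Big(\frac78\Big)^n\le\langle\chi,\bar K^{n+2n_0}\chi\rangle\le\langle\chi,\Pi\chi\rangle+\Big(\frac34\Big)^n\|\chi\|_K^2.$$
In view of (4), a large fixed $n$ gives the claim. $\square$

## 3. Two digits: deterministic gaps

Let $d=2$. We have $|\mathcal L_N|=|A_1\otimes1+A_2\otimes U_1^{-1}U_2|$. So the singular values of $\mathcal L_N$ are those of the $N$ operators $A_1+vA_2$, where $v$ runs over the eigenvalues of $U_1^{-1}U_2$. Similarly, $\mathrm{Sp}(\mathcal M_\infty)$ is the union of the spectra of $|A_1+vA_2|^2$ over $|v|=1$. The same holds for the weight $e^G$.

### 3.1. Gaussian elimination

**Proposition 3.1.** *In either model, let $s\in\{0,\frac12,1\}$, $D_1=\mathrm{diag}(a^{-s}p^a)$, $D_2=\mathrm{diag}(a^sq^a)$ and $M_v=D_1(1+vK_2)D_2$. The following hold uniformly for $|v|\le1$.*

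1. *$|\log\mu_{k-1}(M_v)+k\ell|\le C/\sqrt k$ for all $k\ge1$.*
2. *If $X,Y$ are fixed bounded operators with bounded inverses, then $\mu_k(XM_vY)/\mu_k(XM_0Y)\to1$.*

*Proof.* Write $K=K_2$, and let $K^{(m)}$ be its compression to $\mathbb C^m$. Let $f\in\mathbb C^m$ and $a>m$. The vectors $Kf$ and $(K-1)f$ agree beyond index $m$, and $TK^2\le C(1-K)$. Hence (2) gives
$$|(Kf)_a|^2\le Ca^{-1/2}\langle f,(1-K)f\rangle,$$
that is, $\|(1-K^{(m)})^{-1/2}P_mKe_a\|^2\le Ca^{-1/2}$.

After the first $m$ variables of $1+vK$ are eliminated, the entry of index $a,b>m$ is $\delta_{ab}+t^{(m)}_{ab}$, where
$$t^{(m)}_{ab}=vK_{ab}-v^2\langle P_mKe_a,(1+vK^{(m)})^{-1}P_mKe_b\rangle.$$
Since $|1+vy|\ge1-y$ on $[0,1)$, we obtain $|t^{(m)}_{ab}|\le C(ab)^{-1/4}$. The pivots are nonzero, continuous in $v$, and tend uniformly to $1$. Thus $1+vK=\mathsf L\mathsf U$ entrywise, with $\mathsf L$ lower and $\mathsf U$ upper triangular, both with entries $\delta_{ab}+O((ab)^{-1/4})$. Consequently
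$$M_v=Q_1\,\mathrm{diag}(\theta^a)\,Q_2,\qquad Q_1=D_1\mathsf LD_1^{-1},\quad Q_2=D_2^{-1}\mathsf UD_2.$$

The conjugations add exponential decay in $|a-b|$. So $Q_i=1+\Lambda E_i\Lambda$, with $\Lambda=\mathrm{diag}(a^{-1/4})$ and $E_i$ uniformly bounded, and $Q_i$ is norm continuous in $v$. The operators $Q_1$ and $Q_2^*$ are lower triangular with nonzero diagonal. They are injective, hence invertible by the Fredholm alternative. The inverses are uniformly bounded, and have the same form because $Q^{-1}=1-(Q-1)+(Q-1)Q^{-1}(Q-1)$. Therefore
$$(Q_1^*Q_1)^{\pm1}\le1+C\Lambda^2,\qquad(Q_2Q_2^*)^{\pm1}\le1+C\Lambda^2.$$
By min-max, $\mu_{k-1}(M_v)$ lies between the $k$-th largest terms of the two sequences $\theta^a(1+Ca^{-1/2})^{\pm1}$. This proves part 1.

Part 2 uses a classical argument, cf. [6, Ch. V]. Write $XM_vY=Q_1'AQ_2'$ with $A=XM_0Y$, $Q_1'=XQ_1X^{-1}$ and $Q_2'=Y^{-1}Q_2Y$. The operators $(Q_1'^*Q_1')^{\pm1}-1$ form a norm compact family of compact operators, and the left singular vectors of $A$ form a basis. Given $\varepsilon>0$, we thus have $(Q_1'^*Q_1')^{\pm1}\le1+\varepsilon+CP$, where $P$ projects onto finitely many of these vectors. The same holds for $Q_2'Q_2'^*$ with the right singular vectors. By min-max, the ratio in part 2 lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$ for large $k$. $\square$

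Theorem 1.2 follows from Proposition 2.1 and part 1 with $s=0$.

### 3.2. Proof of Theorem 1.1

Put $L_v=A_1^G+vA_2^G$ and $F=(e^Gf)\circ\gamma_{j_1}$, so that
$$L_vf(z)=F(z)+vF(z+j_2-j_1).$$
In the coordinate $x$, the source norm is equivalent to the Bergman norm of $F$ on $|x|<1/q$. The target norm is equivalent to the Bergman norm on $|x|<p$. We modify $L_v$ in two ways.

First, restrict $L_v$ to the hyperplane $f(0)=0$, where $F$ vanishes at $x=1$. Write $F=\sum f_a(1-x)x^{a-1}$. The squared source and target norms are equivalent to $\sum|f_a|^2q^{-2a}/a$ and $\sum|f_a|^2p^{2a}/a$. So the restriction has the form $XM_vY$ in the Hardy model, with $s=1/2$. Call its singular values $\alpha_k(v)$.

Second, follow $L_v$ by the orthogonal projection onto the complement of the constants. This operator kills $e^{-G}$, so it depends only on $F$ modulo constants. Write $\partial_zF=\sum f_ae_a$ in the Bergman model. The squared quotient norms are equivalent to $\sum|f_a|^2q^{-2a}/a^2$ and $\sum|f_a|^2p^{2a}/a^2$. So we obtain the form $XM_vY$ with $s=1$. Call its singular values $\beta_k(v)$.

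By interlacing, $\mu_{k+1}(L_v)\le\beta_k(v)$ and $\alpha_k(v)\le\mu_k(L_v)$. Hence the possibly empty intervals
$$J_k=\Big(\sup_{|v|\le1}\beta_k(v),\ \inf_{|v|\le1}\alpha_k(v)\Big)$$
are disjoint and contain no singular value of any $L_v$. By Proposition 3.1, their endpoints are asymptotic to $\beta_k:=\beta_k(0)$ and $\alpha_k:=\alpha_k(0)$. Both are comparable to $\theta^k$.

It remains to separate $\alpha_k$ from $\beta_k$. Let $A=L_0$, let $\kappa$ be a unit normal to $\{f(0)=0\}$, and let $\kappa'$ be a constant function of norm one. Cramer's rule for Fredholm determinants gives
$$\prod_{k\ge0}\frac{\eta^2+\alpha_k^2}{\eta^2+\beta_k^2}=\frac{\langle\kappa,(\eta^2+A^*A)^{-1}\kappa\rangle}{\langle\kappa',(\eta^2+AA^*)^{-1}\kappa'\rangle}.$$
The denominator is bounded as $\eta\to0$, because $\kappa'$ lies in the range of $A$. The numerator is at least $|\langle\kappa,f\rangle|^2/(\eta^2\|f\|^2+\|Af\|^2)$ for any $f\ne0$. With $\eta=\theta^n$ and $F=x^n$, this is at least $cp^{-2n}$.

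On the left, the factors with $k\ge n$ have a bounded product. For $k<n$, the logarithm of the $k$-th factor is $2\log(\alpha_k/\beta_k)+O(\theta^{2(n-k)})$. Therefore
$$\sum_{k<n}\log(\alpha_k/\beta_k)\ge n\ell_1-C.$$
The intervals $-\log J_k$ with $k<n$ lie in $[-C,n\ell+C]$ and have total length at least $n\ell_1-o(n)$. So $\mathcal O=\bigcup_k(-\log J_k)$ has the required properties. Finally, $\mathrm{Sp}(\mathcal M^G_\infty)$ contains the positive numbers $\mu_k(L_1)^2\to0$, so it has infinitely many components. $\square$

## 4. Uniform estimates on the tree

From now on $d\ge3$. Put $v_i=\lambda_1^{-1}\lambda_i$. Then $v_1=1$, and $v_2,\dots,v_d$ freely generate a group $\Gamma$.

We compute with matrices of operators affiliated with the von Neumann algebra of $\Gamma$, see [5] and [9, Ch. 8]. Square matrices of this kind form a $*$-algebra in which injective elements are invertible. Ranks are measured by $\tau$, and $\tau(X>s)$ denotes the trace of a spectral projection. For self-adjoint $X$, put $\operatorname{sig}X=\tau(X>0)-\tau(X<0)$.

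The number $\tau(X>0)$ is the largest trace of a projection on which the compression of $X$ is positive and injective. Hence, as for ordinary matrices, the signature is monotone, is invariant under congruence, and changes by at most twice the rank of a perturbation. We write
$$\widehat X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.$$

### 4.1. The recursion and a priori bounds

In §4.1 and §4.2, a *pencil* is an operator $B=\sum_{i=1}^dK_i\otimes v_i$, where $K_1=1$ and $K_2,\dots,K_d$ are arbitrary finite matrices with $0<K_i<1$.

The operator $\widehat B$ acts on the graph with vertex set $\Gamma\sqcup\Gamma$, in which an edge of colour $i$ and weight $K_i$ joins $g$ in the second copy to $v_ig$ in the first. Contracting the edges of colour $1$ gives the Cayley tree. So this graph is the properly coloured $d$-regular tree, and its colour-preserving automorphisms act transitively on vertices.

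For a matrix $E>0$, the diagonal blocks of $(E+\mathrm i\widehat B)^{-1}$ are
$$(E+BE^{-1}B^*)^{-1}\quad\text{and}\quad(E+B^*E^{-1}B)^{-1}.\tag{5}$$
The same formula holds on any subtree. Let $V=V(E)>0$ be the block of this resolvent at one vertex. Let $S_i^{-1}>0$ be the same block after the edge of colour $i$ at that vertex is deleted. By transitivity, neither depends on the vertex. Schur's formula gives
$$Y_i:=K_iS_i^{-1}K_i,\qquad S_i=E+\sum_{j\ne i}Y_j,\qquad V^{-1}=E+\sum_jY_j.$$
Put $S=S_1$, $Z_i=V^{1/2}Y_iV^{1/2}$ and $X_i=V^{1/2}K_iV^{1/2}$. Then $Z_i=X_i(1-Z_i)^{-1}X_i$. Multiplying on both sides by $(1-Z_i)^{-1/2}$ and taking positive square roots, we get
$$X_i=\sqrt{Z_i(1-Z_i)}.\tag{6}$$

**Lemma 4.1.** *For every $E>0$ we have $V\le\frac12$. For $i\ge2$ we have $Z_i<\frac12$ and $S_i^{-1}\le1$. If $E\le1$, then*
$$\frac1{9d}\,\Pi\le V\le S\le E+\sum_{i\ge2}K_i\le d,$$
*where $\Pi=\mathbf 1_{[3/4,1]}(\bar K)$ and $\bar K=(K_2+K_3)/2$.*

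*Proof.* Since $Y_1=S^{-1}$, we have $V=(S+S^{-1})^{-1}$. So $V\le\frac12$ and $V\le S$.

For $i\ge2$ we have $X_i<V\le\frac12$. By (6), $\frac12$ is never an eigenvalue of $Z_i$. If $E$ is replaced by $E+s$, then $Z_i$ varies continuously and tends to $0$ as $s\to\infty$. Hence $Z_i<\frac12$. It follows that
$$S_i^{-1}=V^{1/2}(1-Z_i)^{-1}V^{1/2}\le2V\le1.$$
Thus $Y_i\le K_i$, which gives the upper bound on $S$.

For the lower bound, assume $\Pi\ne0$. As $S\le d$, we have $V\ge f(S)$, where $f(s)=s/(1+ds)$ is operator monotone. Moreover,
$$S\ge K_2VK_2+K_3VK_3\ge2\bar KV\bar K.$$
Let $s>0$ be maximal with $S\ge s\Pi$. Then $V\ge f(s)\Pi$, so $S\ge\frac98f(s)\Pi$. Maximality forces $s\ge1/(8d)$, and so $f(s)\ge1/(9d)$. $\square$

**Lemma 4.2.** *Every pencil is invertible as an affiliated operator. For a scalar matrix $\Phi$ and $Z=\Phi^*B^{-1}\Phi$,*
$$\tau\Big(\frac{|Z|^2}{1+|Z|^2}\Big)=\lim_{\eta\downarrow0}\mathrm{Tr}\big(\Phi^*V(\Phi\Phi^*+\eta)\Phi\big).\tag{7}$$
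*For scalar matrices $F,F'$ and $s>0$, with $\|\cdot\|_2$ the Hilbert–Schmidt norm,*
$$\tau(|F'^*B^{-1}F|>s)\le2\|F\|_2\|F'\|_2/s.\tag{8}$$

*Proof.* By (5), the kernel of $B$ has dimension at most $\eta\,\mathrm{Tr}\,V(\eta)$, which tends to $0$. Next,
$$\Phi^*(\Phi\Phi^*+\eta+\mathrm i\widehat B)^{-1}\Phi=1-\big(1+\Phi^*(\eta+\mathrm i\widehat B)^{-1}\Phi\big)^{-1}.$$
The last inverse is a contraction, and it converges in measure to $(1-\mathrm i\widehat{Z^*})^{-1}$. Taking real parts of traces gives (7).

By Lemma 4.1, (7) implies $\tau(|Z|>1)\le\|\Phi\|_2^2$. Apply this to $\Phi=(aF,bF')$, with $ab=1/s$ and $a\|F\|_2=b\|F'\|_2$. Then $F'^*B^{-1}F/s$ is a corner of $Z$, which gives (8). $\square$

### 4.2. Stability for small $E$

A dot denotes the derivative at $s=0$ when $E$ is replaced by $e^sE$.

**Lemma 4.3.** *Consider a sequence of pencils, of arbitrary sizes, and of matrices $E>0$ with $\mathrm{Tr}\,E\to0$. Assume that for each $\delta>0$ there is $C_\delta$ such that, along the whole sequence,*
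$$K_i\le\delta+C_\delta K_j\qquad(i,j\ge2).\tag{9}$$
*Then, uniformly in the vector $f$,*
$$|\langle f,\dot Vf\rangle|\le2\|E\|\|f\|^2+o(1)\sum_{i\ge2}\langle f,K_if\rangle.$$

*Proof.* We begin with an energy identity. Put $Z_0=y_0=V^{1/2}EV^{1/2}$, so that $\sum_{j=0}^dZ_j=1$. For $i\ge1$ put
$$y_i=V^{1/2}\dot Y_iV^{1/2},\qquad s_i=V^{1/2}\dot S_iV^{1/2},\qquad R_i=Z_i^{1/2}(1-Z_i)^{-1/2}.$$
In the sums below, $j$ starts at $0$. The recursion and (6) give
$$s_i=\sum_{j\ne i}y_j,\qquad y_i=-R_is_iR_i.$$
Formula (5) on a subtree shows that the derivative of $S_i^{-1}$ lies between $-S_i^{-1}$ and $S_i^{-1}$. Thus $\pm\dot Y_i\le Y_i$ and $\|y_i\|,\|s_i\|\le1$.

Let $\rho_j=Z_j^{-1}y_j$, $\sigma_i=(1-Z_i)^{-1}s_i$ and $Q_j=y_jZ_j^{-1}y_j$. Then
$$\sum_{j\ne i}(\rho_j-\sigma_i)^*Z_j(\rho_j-\sigma_i)=\sum_{j\ne i}Q_j-s_i(1-Z_i)^{-1}s_i.$$
Since $Q_i=R_is_i(1-Z_i)^{-1}s_iR_i$, we also have
$$\mathrm{Tr}\big(Z_is_i(1-Z_i)^{-1}s_i\big)=\mathrm{Tr}\big((1-Z_i)Q_i\big).$$
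Multiply the first identity by $Z_i$, take traces and sum over $i\ge1$. The result is
$$\sum_{i\ge1}\sum_{j\ne i}\|Z_j^{1/2}(\rho_j-\sigma_i)Z_i^{1/2}\|_2^2=\mathrm{Tr}\big((1-Z_0)Z_0\big)-\sum_{j\ge1}\mathrm{Tr}(Z_0Q_j)\le\mathrm{Tr}\,E.\tag{10}$$

By Lemma 4.1, $Z_1=(1+S^2)^{-1}\ge(1+d^2)^{-1}$. So $\rho_1$ is bounded along the sequence, and so are $\sigma_i$ and $R_i$ for $i\ge2$. We pass to the $C^*$-algebra of bounded sequences modulo null sequences, faithfully represented on a Hilbert space.

The terms of (10) with $j=1$ give $\sigma_iR_i=\rho_1R_i$ for $i\ge2$. Since $R_j\rho_j=-\sigma_jR_j$, the terms with distinct $i,j\ge2$ then give
$$(\rho_1R_j+R_j\rho_1)R_i=0.$$
Such pairs exist because $d\ge3$. By (9), the $K_i$ with $i\ge2$ all have the same kernel. As $\ker R_i=\ker(K_i^{1/2}V^{1/2})$, the ranges of these $R_i$ have the same closure. So the last identity also holds with $i=j$.

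Thus $\rho_1R_j$ anticommutes with $R_j$. It then commutes with $R_j^2$, and so with its positive square root $R_j$. This forces $\rho_1R_j^2=0$, whence $\sigma_jR_j=\rho_1R_j=0$ and $y_j=0$ for $j\ge2$. Since $\pm\dot Y_j\le S\le(1+d^2)V$, we deduce $\dot Y_j=0$.

Write $\dot Y_j=K_jD_jK_j$, where $D_j$ is the derivative of $S_j^{-1}$ and $\|D_j\|\le1$. Then $K_j^{1/2}D_jK_j^{1/2}$ also vanishes in the quotient. For the original sequence, this means
$$\pm\dot S\le E+o(1)\sum_{j\ge2}K_j.$$
Finally, $V=\operatorname{Re}(S+\mathrm i)^{-1}$. So $|\langle f,\dot Vf\rangle|\le|\langle f_-,\dot Sf_+\rangle|$, where $f_\pm=(S\pm\mathrm i)^{-1}f$. These vectors satisfy $\|f_\pm\|\le\|f\|$ and
$$\|f\mp\mathrm if_\pm\|^2\le\langle f,Sf\rangle\le\|E\|\|f\|^2+\sum_{j\ge2}\langle f,K_jf\rangle.$$
The lemma follows by Cauchy–Schwarz. $\square$

### 4.3. The boundary Green function

We return to the translations $K_i$ in the Bergman model. Let $B_m$ be the pencil formed by their compressions to $\mathbb C^m$, and put
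$$\zeta=\chi^*B_m^{-1}\chi,$$
with $\chi$ as in (4). The compression of $B_m$ to $\chi^\perp$ is also a pencil, so $\zeta$ is invertible by Schur's formula.

**Proposition 4.4.** *There are numbers $c_m$, bounded above and below by positive constants, such that for all fixed $h\ge0$ and $\rho>0$,*
$$\sqrt m\;\tau(|\zeta^{-1}+h|\le\rho)=2c_m\rho+o(1).$$
*The same holds with strict inequality.*

*Proof.* For $\varepsilon>0$ set
$$I_m(h,\varepsilon)=\sqrt m\;\tau\Big(\frac{\varepsilon}{\varepsilon^2+|\zeta^{-1}+h|^2}\Big),\qquad c_m=\frac{I_m(0,1)}\pi.$$
Let $Q=(1+h\chi\chi^*)^{-1/2}$ and $\chi'=Q\chi$. Then $B'=Q(B_m+h\chi\chi^*)Q$ is a pencil, and $\chi'^*B'^{-1}\chi'=(\zeta^{-1}+h)^{-1}$. By (7), applied to $B'$,
$$I_m(h,\varepsilon)=\sqrt m\,\lim_{\eta\downarrow0}\big\langle\chi',V\big(\varepsilon(\chi'\chi'^*+\eta)\big)\chi'\big\rangle.$$
For $h=0$ and $\varepsilon=1$, Lemmas 2.3 and 4.1 together with (4) show that $c\le c_m\le C$ for large $m$.

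Condition (9) holds for exponentials of $T$, and it survives compression and conjugation by $Q\le1$. We apply Lemma 4.3 with $f=\chi'$, $\eta\le m^{-2}$ and $\varepsilon$ in a compact subset of $(0,\infty)$. Its bound is $O(w^{-2})+o(m^{-1/2})=o(m^{-1/2})$. The bound is uniform in $\eta$ and $\varepsilon$, since the lemma applies to every sequence of them. Integrating in $\log\varepsilon$, we find
$$I_m(h,\varepsilon)-I_m(h,\varepsilon')\to0$$
for fixed $\varepsilon,\varepsilon'$.

The forms $\varepsilon'^2+|\zeta^{-1}+h|^2$ and $\varepsilon'^2+|\zeta^{-1}|^2$ agree up to a factor $(1+h/\varepsilon')^2$. Taking $\varepsilon'$ arbitrarily large, we conclude that $I_m(h,\varepsilon)=\pi c_m+o(1)$ for all fixed $h$ and $\varepsilon$.

Let $\nu_m$ be $\sqrt m$ times the distribution of $|\zeta^{-1}+h|$. Take any subsequence along which $c_m\to c_*$ and $(1+s^2)^{-1}d\nu_m(s)$ converges weakly on $[0,\infty]$. The vague limit $\nu$ of $\nu_m$ satisfies
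$$\int\frac{d\nu(s)}{\varepsilon^2+s^2}+b=\frac{\pi c_*}{\varepsilon},$$
where $b\ge0$ is the mass at infinity. Letting $\varepsilon\to\infty$ gives $b=0$. Uniqueness of the Stieltjes transform gives $d\nu=2c_*\,ds$. $\square$

## 5. The two-term Weyl law

### 5.1. The elliptic profile

For $t=e^{-u}$, consider the Kronecker series (see [13])
$$g_1(u)=\sum_{n\in\mathbb Z}\frac{tq^{2n}}{1-t^2\theta^{2n}},\qquad g_2(u)=\sum_{n\in\mathbb Z}\frac{tp^{2n}}{1-t^2\theta^{2n}}.$$

**Lemma 5.1.** *On $(0,\ell)$ we have $\Psi=-2\operatorname{sgn}(g_1)\sqrt{(g_1g_2)_+}$.*

*Proof.* The shift $u\mapsto u+\ell$ multiplies $g_1$ by $p/q$ and $g_2$ by $q/p$. The shift $u\mapsto u+\mathrm i\pi$ changes both signs. So $4g_1g_2$ is elliptic. It has a single pole modulo the lattice, with leading term $u^{-2}$, and hence equals $\wp$ plus a constant.

At $t=p$, expand the terms of $g_1$ in geometric series. The indices $n\ge0$ contribute $p\sum_{a,b\ge0}q^{2a}p^{2b}\theta^{2ab}$, and the indices $n<0$ contribute its negative. Thus $g_1(\ell_1)=0$ and $4g_1g_2=\wp-\wp(\ell_1)$. This is positive exactly on $(0,\ell_1)\cup(\ell_2,\ell)$. The poles at $0$ and $\ell$ show that $g_1$ is positive on the first interval and negative on the second. $\square$

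### 5.2. Reduction to a signature

Fix $u\in(0,\ell)$. We compress all matrices to $\mathbb C^{k^2}$, and set
$$\mathbf K=\sum_{i\ge2}K_i\otimes v_i,\qquad L=\mathrm{diag}(p^a)(1+\mathbf K)\,\mathrm{diag}(q^a).$$
Let $n_k(u)$ be the average of $\tau(|L|>t\theta^k)$ and $\tau(|L|\ge t\theta^k)$. The truncation changes the operator by $O(p^{k^2})=o(\theta^k)$ in norm. Counting functions are monotone and $\Psi$ is continuous. By Proposition 2.1, it is therefore enough to prove Theorem 1.3 for $n_k(u)$ at each fixed $u$.

The operator $\widehat L-t\theta^k$ has signature $2n_k(u)-2k^2$. Scale its two components by $\theta^{-k/2}p^{k-a}$ and $\theta^{-k/2}q^{k-a}$. This shows that it is congruent to $H_0+\widehat{\mathbf K}$, where $H_0$ is block diagonal in $a$. With $n=k-a$, the blocks of $H_0$ and $H_0^{-1}$ are
$$\begin{pmatrix}-tp^{2n}&1\\1&-tq^{2n}\end{pmatrix},\qquad\frac1{1-t^2\theta^{2n}}\begin{pmatrix}tq^{2n}&1\\1&tp^{2n}\end{pmatrix}.$$
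In particular $\operatorname{sig}H_0=2k-2k^2$. For a Hermitian matrix $\mathcal G$, define
$$\xi(\mathcal G)=\operatorname{sig}\begin{pmatrix}\widehat{\mathbf K}&1\\1&-\mathcal G\end{pmatrix}.$$
This is nonincreasing in $\mathcal G$, and Schur's formula gives
$$\xi(H_0^{-1})=2(n_k(u)-k).\tag{11}$$

Take $m=k+s$, where $s$ is a large fixed integer. The matrix defining $\xi(\widehat{P_m})$ is conjugated to its negative by $\mathrm{diag}(1,-1,-1,1)$, so its signature is zero. It is invertible because $B_m$ is. The lower right block of its inverse is $-\widehat{\mathcal T}$, where
$$\mathcal T=\mathbf K(1+P_m\mathbf K)^{-1}=\mathbf K-\mathbf KP_mB_m^{-1}P_m\mathbf K.$$
Let $\Phi$ be a scalar matrix, acting on both components, and let $J$ be Hermitian and invertible. Border the preceding matrix by the column $\binom0\Phi$, its adjoint, and the corner $J^{-1}$. Comparing the two Schur complements gives
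$$\xi(\widehat{P_m}+\Phi J\Phi^*)=\operatorname{sig}(J^{-1}+\Phi^*\widehat{\mathcal T}\Phi)-\operatorname{sig}J.\tag{12}$$

### 5.3. End of the proof of Theorem 1.3

We have $H_0^{-1}-\widehat{P_m}=\sum_ar_a\otimes e_ae_a^*$, with $2\times2$ blocks satisfying $\|r_a\|\le Cp^{2|a-k|}$. As $k\to\infty$,
$$\sum_ar_a\longrightarrow g=\begin{pmatrix}g_1&-h\\-h&g_2\end{pmatrix},\qquad h=\sum_{n\in\mathbb Z}\Big(\mathbf 1_{n\ge-s}-\frac1{1-t^2\theta^{2n}}\Big).$$
Here $h-s$ depends only on $u$. We choose $s$ so large that $h>0$ and $g$ is invertible.

Fix a small $\delta>0$. Write $e_a=\chi+(e_a-\chi)$ and bound the cross terms by Cauchy–Schwarz. For large $k$ this gives
$$\pm\big(H_0^{-1}-\widehat{P_m}-g\otimes\chi\chi^*\big)\le1\otimes(\delta\chi\chi^*+W),\tag{13}$$
where $W=C_\delta\sum_a\|r_a\|(e_a-\chi)(e_a-\chi)^*$. For a matrix $F$, put $\|F\|_K^2=\mathrm{Tr}(F^*K_2F)$. By (3),
$$\|W^{1/2}\|_K^2=O(w/m)=O(m^{-2/3}).$$

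Call a sequence of operators *negligible* if it is the sum of one of norm $o(1)$ and one of rank $o(m^{-1/2})$. For scalar matrices $F,F'$,
$$F'^*\mathcal TF=\sum_{i\ge2}F'^*K_iF\otimes v_i-\sum_{i,j\ge2}v_i(P_mK_iF')^*B_m^{-1}(P_mK_jF)v_j.$$
Since $K_i^2\le K_i\le K_2$, estimate (8) shows that this is negligible whenever $\|F\|_K\|F'\|_K=o(m^{-1/2})$. Moreover $P_m\mathcal TP_m=1-B_m^{-1}$, so $\chi^*\mathcal T\chi=1/w-\zeta$. With $\Phi=(\chi,W^{1/2})$, we conclude that
$$\Phi^*\widehat{\mathcal T}\Phi=(-\widehat\zeta)\oplus0+\text{a negligible term}.$$

By (13), $H_0^{-1}\le\widehat{P_m}+\Phi J\Phi^*$ with $J=(g+\delta)\oplus1$. For small $\delta$, the matrix $J^{-1}$ exceeds $(g+2\delta)^{-1}\oplus\frac12$ by a fixed positive amount. This absorbs the error of norm $o(1)$. Hence (12) gives
$$\xi(H_0^{-1})\ge\Sigma(2\delta)-o(m^{-1/2}),\qquad\Sigma(\varepsilon):=\operatorname{sig}\big((g+\varepsilon)^{-1}-\widehat\zeta\,\big)-\operatorname{sig}(g+\varepsilon).$$
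The choice $J=(g-\delta)\oplus(-1)$ gives in the same way $\xi(H_0^{-1})\le\Sigma(-2\delta)+o(m^{-1/2})$.

Compare the two Schur complements of the matrix with diagonal blocks $(g+\varepsilon)^{-1}$, $\widehat\zeta^{\,-1}$ and off-diagonal blocks $1$. Since $\operatorname{sig}\widehat\zeta=0$, we get
$$\Sigma(\varepsilon)=\operatorname{sig}\begin{pmatrix}-g_1-\varepsilon&(\zeta^{-1}+h)^*\\ \zeta^{-1}+h&-g_2-\varepsilon\end{pmatrix}.$$
Put $\omega=(g_1+\varepsilon)(g_2+\varepsilon)$, which is nonzero for small $\varepsilon\ne0$. One more Schur complement, followed by Proposition 4.4, yields
$$\begin{aligned}\Sigma(\varepsilon)&=-\operatorname{sgn}(g_1+\varepsilon)\big[\tau(|\zeta^{-1}+h|^2<\omega)+\tau(|\zeta^{-1}+h|^2\le\omega)\big]\\&=-\operatorname{sgn}(g_1+\varepsilon)\,\frac{4c_m\sqrt{\omega_+}+o(1)}{\sqrt m}.\end{aligned}$$
Let $k\to\infty$ and then $\delta\to0$. By (11) and Lemma 5.1,
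$$n_k(u)=k+\frac{c_{k+s}\Psi(u)+o(1)}{\sqrt k}$$
for every sufficiently large fixed $s$. Comparing $s$ with $s+1$ at a point where $\Psi\ne0$ shows that $c_{m+1}-c_m\to0$. We may therefore replace $c_{k+s}$ by $c_k$, for every $u$. $\square$

## 6. An effective example

For $j_1=1$, equation (1) gives $\cosh\ell_1=173/168$ and $\cosh\ell=83/72$. Numerically,
$$\ell_1\approx0.243,\qquad\ell_2\approx0.303,\qquad\ell\approx0.546.$$
With digits $\{1,2\}$ and any $G$, the gaps of Theorem 1.1 have lower logarithmic density above $0.44$.

With the Gauss weight, consider the window $[e^{-k\ell-0.2},e^{-k\ell-0.1}]$ for a fixed large $k$. For the digits $\{1,2\}$ it contains no singular value, whatever the twist. For the digits $\{1,2,3\}$ and uniform random permutations, it contains a.a.s. at least $cN/\sqrt k$ of them.

In the regime of [11, §6], where $d=2$, $G=0$ and $j_1\to\infty$, we have $\ell_1/\ell\to1/2$. It is shown there that the spectrum converges to $[0,324/25]$ in Hausdorff distance. Our gaps are compatible with this, because their absolute lengths tend to zero. On the logarithmic scale, the lower bound on their density tends to one half.
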